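# A Short Convergence Proof for the Bienstock–Zuckerberg Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bienstock–Zuckerberg algorithm solves linear programs made up of precedence constraints and a few side constraints. It alternates between a lagrangian relaxation and a restricted LP in which groups of variables share a value, and it keeps the restricted LP small by merging groups.

Bienstock and Zuckerberg showed that if the first restricted LP is feasible, the algorithm reaches an optimal solution in finitely many iterations under either of two conditions. One is that merging only follows a strict improvement. The other, under which the conclusion holds with probability 1, is that the right hand side of the side constraints is randomly perturbed.

We give a short proof of this theorem, and of the convergence theorem for their general template with a fixed finite pool of restrictions. The proof uses only LP duality and the fact that a polyhedron has finitely many faces.

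## 1 Introduction

### 1.1 Background

#### 1.1.1 Problem Definition

Consider a linear program

$$(P_1):\qquad \max\{c^Tx \;:\; x\in X,\ Dx=d\}, \tag{1}$$

where $X=\{x\in\mathbb R^n: Ax\le b\}$ is a nonempty polyhedron over which optimization is easy, and $Dx=d$ is a system of $q$ side constraints. In production scheduling, and in open pit mining in particular, $X$ expresses precedences among jobs.

The method of Bienstock and Zuckerberg ([BZ10], [BZ15]) solves a sequence of restrictions of $P_1$. Each restriction must admit the previous solution and the latest lagrangian solution, but everything else learned earlier may be discarded. The objective value therefore never falls. The difficulty is to show that it cannot stall forever.

#### 1.1.2 Previous Work

The convergence results in question are Theorem 26 of [BZ15], for a general template, and Theorem 33, for precedence constraints. The proof there works with a matrix $\Theta$ whose columns form a basis of the null space of the binding non-side constraints. It has three stages:

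1. Under random perturbation, $D\Theta$ is invertible at extreme points (Lemmas 19–21).
2. The optimal dual vector is then unique, and it survives a tightening of the restriction (Lemma 13 and Theorem 23).
3. The inverse of $D\Theta$ turns the lagrangian solution into a feasible improving direction (Lemmas 12 and 15, Remark 16 and Theorem 17).

Muñoz et al. [MEGMQR18] gave a more intuitive correctness proof by treating the method as column generation. Their general scheme terminates because the rank of the retained columns grows, and the safeguard they suggest for dropping columns is to do so only after a strict improvement. This is the mechanism of the unperturbed case, which is already easy in [BZ15], and our argument for that case is the standard one. For the perturbed case, in which information may be discarded at every iteration, we know of no earlier proof other than that of [BZ15].

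Perturbing a right hand side to prevent cycling goes back to Charnes [C52], and conditions for dropping columns were studied by Murphy [M73]. Uniqueness of multipliers for almost every right hand side is an instance of a classical fact about linearly perturbed convex functions (see the introduction of [DL11]).

### 1.2 Overview

If the objective stalls, then two consecutive restricted problems have a common optimal solution. We show that, unless $d$ lies on one of finitely many hyperplanes, two such problems have the same multipliers. But a repeated multiplier is already one of the algorithm's stopping rules.

The statement about multipliers (Lemma 4) is a form of Theorem 23 of [BZ15], and the idea of intersecting consecutive restrictions also appears there. Our contribution is to prove the statement directly, by subtracting two lagrangians, and to observe that it suffices for convergence. Stages 1 and 3 then disappear. We also need neither extreme point solutions nor linear independence of the rows of $D$.

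### 1.3 Roadmap

Section 2 defines the precedence constrained problem. Section 3.1 proves two lemmas, from which Sections 3.2 and 3.3 derive the two convergence theorems. Section 4 shows that without perturbation, unrestricted merging can cycle. No result of [BZ15] is used in any proof.

## 2 Precedence Constraints and Partitions

**Definition 1 : General Precedence Constrained Problem (GPCP).**
*For a directed graph $G=(\mathcal N,\mathcal A)$ on $n$ nodes, GPCP is problem (1) with*

$$X=\{x\in[0,1]^{\mathcal N} : x_i\le x_j\ \ \forall (i,j)\in\mathcal A\}.$$

*For a partition $\mathcal C$ of $\mathcal N$, we write $X(\mathcal C)$ for the set of points of $X$ that are constant on each part of $\mathcal C$.*

Every linear function has a 0/1 maximizer over this $X$, which a minimum cut computation will find [P76]. Replacing $X$ by $X(\mathcal C)$ gives a smaller GPCP, on the graph in which each part is contracted to a node.

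## 3 Solving GPCP

### 3.1 LP Solutions and Lagrangian Solutions

Until Section 3.3 the polyhedron $X$ is arbitrary.

**Notation 2** *For $\mu\in\mathbb R^q$ and a polyhedron $Q\subseteq X$, write*

$$L_\mu(x)=c^Tx+\mu^T(d-Dx),\qquad \mathbf{LP}(Q):\ \max\{c^Tx : x\in Q,\ Dx=d\}.$$

*If $\mathbf{LP}(Q)$ has finite optimal value $z$, a* multiplier *for it is a vector $\mu$ such that*

$$L_\mu(x)\le z\qquad\forall x\in Q. \tag{2}$$

Every optimal dual vector for the side constraints is a multiplier. Indeed, if $Q=\{x:Mx\le m\}$ and $(\lambda,\mu)$ is dual optimal, then on $Q$ we have $L_\mu(x)=\lambda^TMx+\mu^Td\le\lambda^Tm+\mu^Td=z$.

A *face* of $Q$ is a nonempty set consisting of all maximizers over $Q$ of some affine function, possibly constant. Each face is obtained by turning some of the inequalities defining $Q$ into equations, so there are finitely many ([S86], Section 8.3). Hyperplanes are affine throughout.

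The first lemma is the usual lagrangian optimality test.

**Lemma 3** *Let $\hat x$ be optimal for $\mathbf{LP}(Q)$, with value $z$ and multiplier $\mu$, and let $w$ maximize $L_\mu$ over $X$.*

*(a) If $w\in Q$, then $L_\mu(w)=z$.*

*(b) If $L_\mu(w)=z$, then $\hat x$ is optimal for $P_1$.*

**Proof:** (a) We have $z=L_\mu(\hat x)\le L_\mu(w)\le z$, the last step by (2). (b) Every $x$ feasible for $P_1$ has $c^Tx=L_\mu(x)\le L_\mu(w)=z$. ■

**Lemma 4** *Let $\mathcal Q$ be a finite family of polyhedra contained in $X$. There is a finite union $Z$ of hyperplanes in $\mathbb R^q$, depending only on $\mathcal Q$ and $D$, such that the following holds for every $d\notin Z$ and all $Q,Q'\in\mathcal Q$. If $\mathbf{LP}(Q)$ and $\mathbf{LP}(Q')$ have a common optimal solution, and $\mu$ and $\mu'$ are respective multipliers, then $\mu=\mu'$.*

**Proof:** Consider the finitely many images $D(F\cap F')$, where $F$ and $F'$ are faces of members of $\mathcal Q$. For each image that lies in a hyperplane, choose one such hyperplane, and let $Z$ be the union of those chosen.

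Let $\hat x$ be the common optimal solution and $z=c^T\hat x$. Since $D\hat x=d$, both lagrangians equal $z$ at $\hat x$. By (2), the sets

$$F=\{x\in Q: L_\mu(x)=z\},\qquad F'=\{x\in Q': L_{\mu'}(x)=z\}$$

are therefore faces containing $\hat x$. Subtracting their equations gives

$$(\mu-\mu')^T(d-Dx)=0\qquad\forall x\in F\cap F'.$$

If $\mu\ne\mu'$, this places $D(F\cap F')$ in a hyperplane, and so $d=D\hat x\in D(F\cap F')\subseteq Z$. ■

### 3.2 The Algorithmic Template

Let $\mathcal H$ be a pool of linear equations in $x$, fixed independently of $d$. In [BZ15], $d$ is drawn once, before the first iteration, uniformly from a small ball around its nominal value. By a *random perturbation* we mean this, or any other choice of $d$ from a distribution with a density. Such a $d$ avoids a given finite union of hyperplanes with probability 1.

**Algorithm Template** ([BZ15])

1. Set $\mu_0=0$ and $k=1$.
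2. Find a maximizer $w^k$ of $L_{\mu_{k-1}}$ over $X$. If $k>1$ and either $L_{\mu_{k-1}}(w^k)=z^{k-1}$ or $w^k\in Q_{k-1}$, STOP and return $x^{k-1}$.
3. Select equations $H^kx=h^k$ from $\mathcal H$ that hold at $w^k$ and, if $k>1$, at $x^{k-1}$.
4. Put $Q_k=\{x\in X: H^kx=h^k\}$, and let $P_2^k$ be the problem $\mathbf{LP}(Q_k)$.
5. Find an optimal solution $x^k$ of $P_2^k$, its value $z^k$, and a multiplier $\mu_k$. If $\mu_k=\mu_{k-1}$, STOP and return $x^k$.
6. Increase $k$ by one and return to Step 2.

As in [BZ15], the description presumes that the problems in Steps 2 and 5 have optimal solutions. Observation 6 deals with the remaining cases.

**Theorem 5** *Let $\mathcal H$ be fixed and finite. For every $d$ outside a finite union of hyperplanes, and hence with probability 1 under random perturbation, every run of the template whose subproblems have optimal solutions satisfies $z^1<z^2<\cdots$ and stops after finitely many iterations with an optimal solution of $P_1$.*

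**Proof:** A stop in Step 2 is correct by Lemma 3. So is a stop in Step 5, since then $w^k\in Q_k$ maximizes $L_{\mu_k}$ over $X$.

Apply Lemma 4 to the finite family of polyhedra cut out of $X$ by equations from $\mathcal H$, and let $d\notin Z$. Suppose the run reaches $P_2^{k+1}$. As $x^k\in Q_{k+1}$, we have $z^{k+1}\ge z^k$. If equality held, $x^k$ would be optimal for both $P_2^k$ and $P_2^{k+1}$, so that $\mu_{k+1}=\mu_k$. Since $w^{k+1}\in Q_{k+1}$, Lemma 3(a) would give

$$L_{\mu_k}(w^{k+1})=z^{k+1}=z^k,$$

and the run would have stopped in Step 2. Thus the values increase strictly, no polyhedron of the family is used twice, and the run is finite. ■

**Observation 6** *The template can be extended so that, for a fixed finite pool and every $d$ outside a finite union of hyperplanes, it either solves $P_1$ or finds it infeasible or unbounded, in finitely many iterations and with no assumption on the subproblems.*

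**Proof:** If some $P_2^k$ is unbounded then so is $P_1$, and we stop.

If the problem in Step 2 is unbounded, take any $w^k\in X$ with $L_{\mu_{k-1}}(w^k)>z^{k-1}$, where $z^0=-\infty$, and skip the stopping tests of that iteration. Strict increase persists: $z^k=z^{k-1}$ would give $\mu_k=\mu_{k-1}$ by Lemma 4, and then $w^k\in Q_k$ would violate (2).

Only $P_2^1$ can be infeasible. To prevent this we use a Phase 1, as does [BZ15]. Run the template on

$$\max\{-\mathbf 1^T(u+v) : x\in X,\ u,v\ge0,\ Dx+u-v=d\},$$

with the pool restricting only $x$. All of its restricted problems are feasible and bounded, so by the above it is solved finitely for $d$ outside a second finite union of hyperplanes. A negative value shows that $P_1$ is infeasible. Otherwise we obtain a feasible point $x^0$ of $P_1$, and we start the main run with equations $H^1x=h^1$ that hold at $x^0$ as well as at $w^1$. ■

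### 3.3 Applying the Template to GPCP

Now let $X$ be as in Definition 1. The restrictions are the sets $X(\mathcal C)$.

**GPCP Algorithm** ([BZ15])

1. Set $\mu_0=0$, $\mathcal C^0=\{\mathcal N\}$, $z^0=-\infty$ and $k=1$.
2. Find a 0/1 maximizer $y^k$ of $L_{\mu_{k-1}}$ over $X$. If $k>1$ and $y^k\in X(\mathcal C^{k-1})$, STOP and return $x^{k-1}$.
3. Let $\mathcal C^k$ be any refinement of $\mathcal C^{k-1}$ with $y^k\in X(\mathcal C^k)$.
4. Put $Q_k=X(\mathcal C^k)$. Find an optimal solution $x^k$ of $P_2^k=\mathbf{LP}(Q_k)$, its value $z^k$, and a multiplier $\mu_k$.
5. If $\mu_k=\mu_{k-1}$, STOP and return $x^k$.
6. (Optional) Update $\mathcal C^k$ by merging parts, in any way that keeps $x^k$ constant on each part. The set $Q_k$ is not updated.
7. Increase $k$ by one and return to Step 2.

**Note:** The rule of [BZ15] for Step 6 forms one part at value 0, one at value 1, and one for each connected component of the fractional nodes under the arcs binding at $x^k$. With components taken in the contracted graph, this is a case of our Step 6. Remark 8 treats components taken in $G$ itself.

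**Theorem 7** *Suppose $P_2^1$ is feasible. The GPCP Algorithm stops after finitely many iterations with an optimal solution of $P_1$ in each of the following cases.*

*(a) The vector $d$ lies outside a certain finite union of hyperplanes depending only on $G$ and $D$, as it does with probability 1 under random perturbation. Step 6 may be performed in any or all iterations.*

*(b) The vector $d$ is arbitrary, and Step 6 is performed only when $z^k>z^{k-1}$.*

**Proof:** Step 6 only merges parts, so a stop in Step 2 implies $y^k\in Q_{k-1}$. At a stop in Step 5, the point $y^k\in Q_k$ maximizes $L_{\mu_k}$ over $X$. Both stops are correct by Lemma 3.

Steps 6 and 3 keep $x^k$ constant on parts, so $x^k\in Q_{k+1}$. Hence every restricted problem has an optimal solution, and $z^k$ is nondecreasing. There are finitely many partitions, so an infinite run would have $z^k=z^{k-1}$ for all large $k$.

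(a) Take $Z$ from Lemma 4 for the family of all sets $X(\mathcal C)$, and let $d\notin Z$. When $z^k=z^{k-1}$, the point $x^{k-1}$ is optimal for both $P_2^{k-1}$ and $P_2^k$. Thus $\mu_k=\mu_{k-1}$, and Step 5 ends the run.

(b) From some iteration on, Step 6 is never performed. Each later iteration that passes Step 2 splits a part in Step 3. This cannot go on forever, since a partition has at most $n$ parts. ■

**Remark 8** Step 6 of [BZ15] is worded in terms of $G$, although the bound on the number of parts stated there, and the accompanying Note 1, pertain to the contracted graph. If components are taken in $G$, then Step 6 may also split parts. The test in Step 2 should then be $y^k\in Q_{k-1}$, as in the template. With that test, Theorem 7 holds by the same proof: the stops are correct by Lemma 3, and the termination argument needs only that Step 6 keeps $x^k$ constant on parts.

This adjustment cannot be omitted. Take two nodes and no arcs, and maximize $2x_1+x_2$ subject to $x_1+x_2=d$, for any $0<d<2$. The first iteration gives the suboptimal point $x^1=(d/2,d/2)$, with $\mu_1=3/2$. The components in $G$ are singletons, so a test against them would stop the algorithm at $x^1$.

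## 4 Further Work

The two cases of Theorem 7 cannot be combined to allow both arbitrary $d$ and unrestricted merging.

**Lemma 9** *Consider the GPCP with three nodes, no arcs, objective $-x_1+3x_2-3x_3$ and the unperturbed side constraint $x_1-x_2=0$. If Step 6 always merges the parts of value 0, the algorithm has an infinite run.*

**Proof:** Here $L_\mu(x)=(-1-\mu)x_1+(3+\mu)x_2-3x_3$. From $\mu_0=0$ we get $y^1=(0,1,0)$, and we take the partition $\{\{2\},\{1,3\}\}$. The restricted optimum is $x^1=0$, and the multipliers form the interval $[-4,-3]$. Choose $\mu_1=-4$.

After merging, $y^2=(1,0,0)$ gives the partition $\{\{1\},\{2,3\}\}$. Again $x^2=0$, now with multipliers $[-1,0]$. Choosing $\mu_2=0$ and merging restores the initial partition and multiplier. The run thus cycles at value 0, although $(1,1,0)$ is feasible with value 2. ■

Like the original proof, ours bounds the number of iterations only by counting possible restrictions. It does not explain the much faster convergence reported in [BZ15].
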